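\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nn}{\nonumber}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{RK}{Remark}

\begin{document}

\title{How Many Numbers Must a Renewable Energy Aggregator Elicit?
Private Forecasts under Positive Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information needed to aggregate $N$ renewable power producers (RPPs) in a two-settlement market with fixed prices is studied when each RPP privately holds its own forecast distribution. The forecasts are arbitrary bounded distributions, coupled by a known copula with positive regression dependence. It is proven that $O(\epsilon^{-1/2}\log(N/\epsilon))$ truthfully reported numbers per RPP, namely quantiles and expectiles at fixed levels, suffice for efficiency and for stability (being in the core) to within a factor $1+\epsilon$ of the imbalance cost. For small $\epsilon$, this count is optimal up to a factor $O(\log(1/\epsilon))$ among all one-round schemes with deterministic, continuous reports, even for independent RPPs and for efficiency alone. At a fixed small $\epsilon$, such schemes therefore need $\Theta(\log N)$ numbers per RPP. A budget balanced two-stage mechanism is then designed in which truthful reporting is dominant and every Bayes--Nash equilibrium, under every prior, is efficient to within $1+\epsilon$. Its stability guarantees are ex ante: a price-dependent constant factor (plus an arbitrarily small term) for independent RPPs, and a factor $1+\epsilon$ if prior-dependent fixed fees are allowed.
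\end{abstract}

\section{Introduction}

Renewable power producers (RPPs) that sell energy a day ahead pay for the difference between what they sell and what they deliver. Pooling their generation lets part of this difference cancel. An aggregator that runs the pool has to choose a total commitment and divide the proceeds. If it knows the joint distribution of the generation, both tasks are solved: the optimal commitment is a quantile, and a payoff allocation in the core exists \cite{Baeyens} and has a closed form \cite{Zhao15}.

The best forecasts, however, belong to the producers. Khazaei and Zhao \cite{KZ} therefore set the goal of reaching efficiency and stability while collecting the least possible information. Using the interface of \cite{Nayyar}, in which each RPP submits a single number, they found a payoff allocation mechanism (PAM) whose pure Nash equilibrium, when it exists, is efficient and in the core. To compute its equilibrium bid, an RPP must know the joint distribution of its own generation and \emph{the total generation}. In particular, the distribution that the aggregator needs for its commitment is already known to every RPP.

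When each RPP knows only its own forecast, that distribution has to be assembled from their messages. Existing truthful mechanisms ask for the forecasts in full. They use payments of the Vickrey--Clarke--Groves type \cite{TangJain,Singhal} or, in inventory pooling, payments derived from a cooperative game \cite{Norde}. A related approach trades contracts on finitely many weather states among price takers \cite{Hubner}. To our knowledge, it has remained open \emph{how much information an aggregator needs when the forecasts are private}.

In this paper, we answer this question for one round of reports, up to a factor logarithmic in the accuracy. We allow arbitrary bounded forecasts and any known positively dependent copula, and measure errors relative to the imbalance cost. First, we show that $O(\epsilon^{-1/2}\log(N/\epsilon))$ quantiles and expectiles per RPP determine the cost of \emph{every coalition at every commitment} to within $1+\epsilon$. This gives efficiency and stability to the same factor. Next, we show that, for small $\epsilon$, no scheme with deterministic, continuous reports can save more than a factor $O(\log(1/\epsilon))$. Hence no fixed number of such reports serves aggregations of all sizes. In the worst case a larger pool must ask \emph{more} of each member, although the central limit theorem suggests the opposite. Finally, we give a budget balanced PAM that elicits these reports from strategic RPPs and keeps the efficiency guarantee at every equilibrium. Its stability guarantees are weaker and hold ex ante.

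Our tools have several antecedents. The study of message size goes back to \cite{MountReiter,NisanSegal}, and the exponent $1/2$ is classical for approximating one convex curve \cite{Dudley}. The closest communication results concern two parties and additive error: $\tilde O(\epsilon^{-2/3})$ linear statistics determine all convex Lipschitz expected losses \cite{GOR}, and estimating $\E|X_1-X_2|$ takes about $\epsilon^{-2/5}$ bits with randomization \cite{GMRSW}. Here the error must be relative, must survive summation over $N$ dependent parties, and must be achieved by statistics that can be elicited. Our comparison of sums is a quantitative relative of the convex order results for a common copula in \cite{MS}. The link between expectiles and expected shortfalls that we use appears in \cite{BKM}.

Section \ref{sec:form} formulates the problem, and Section \ref{sec:goals} lists the design goals. Section \ref{sec:main} states the main results, which are analyzed and proven in Section \ref{sec:ana}. Section \ref{sec:net} treats transmission networks, and Section \ref{sec:concl} concludes.

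\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

We use the market of \cite{KZ}. Each RPP $i\in\mc N=\{1,\dots,N\}$ generates a random amount $X_i\in[0,1]$, in units of the largest capacity. Its realization $x_i$ is metered. The day-ahead (DA) price is $p^f$, and the real-time (RT) buying and selling prices satisfy $p^{r,s}<p^f<p^{r,b}$. A seller that commits $c$ and delivers $x$ earns $p^fx-\ell(x-c)$, where the \emph{imbalance cost} is
\begin{equation}
\ell(y)\triangleq a\,y_+ + b\,y_- .
\end{equation}
Here $y_\pm=\max(\pm y,0)$, $a=p^f-p^{r,s}$ and $b=p^{r,b}-p^f$. Let
\begin{equation}
\gamma\triangleq\frac{a}{a+b},\qquad \kappa\triangleq\frac{a+b}{\min(a,b)}\ge2 .
\end{equation}
The function $\ell$ is subadditive, and for all $y$ and $\sigma\in[-b,a]$,
\begin{equation}\label{eq:ell}
\sigma y\le\ell(y),\qquad (a+b)|y|\le\kappa\,\ell(y).
\end{equation}
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\gamma$.

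\subsection{Private Forecasts}

RPP $i$ privately knows the distribution function $F_i$ of $X_i$, which we call its \emph{forecast}. It may be any distribution on $[0,1]$. Let $\mu_i$ be its mean and $Q_{F_i}$ its quantile function. As in wind power scenario generation \cite{Pinson}, we write
\begin{equation}
X_i=Q_{F_i}(U_i),
\end{equation}
where $U=(U_1,\dots,U_N)$ has uniform marginals and a publicly known joint distribution, the copula. The following is assumed throughout.

\begin{assumption}[Positive Regression Dependence \cite{BY}]\label{as:pd}
For each $i$ and each bounded, measurable, coordinatewise nondecreasing $g$, the function $u\mapsto\E[g(U)\,|\,U_i=u]$ has a nondecreasing version.
\end{assumption}

\begin{RK}[Examples]
Independent RPPs satisfy Assumption \ref{as:pd}. So does every Gaussian copula with nonnegative correlations, since raising one normal score shifts the conditional distribution of the others upward.
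\end{RK}

For $\mc T\subseteq\mc N$, a subscript $\mc T$ on $X$, $x$ or $\mu$ denotes the sum over $\mc T$. Given a profile $\bF=(F_1,\dots,F_N)$, define
\begin{equation}
L^{\bF}_{\mc T}(c)\triangleq\E\,\ell(X_{\mc T}-c),\qquad
V^{\bF}_{\mc T}\triangleq\min_c L^{\bF}_{\mc T}(c).
\end{equation}
Thus $V^{\bF}_{\mc T}$ is the cost of $\mc T$ acting alone with full information. The function $L^{\bF}_{\mc T}$ is convex, with right derivative
\begin{equation}\label{eq:slope}
(a+b)\big(\Prob(X_{\mc T}\le c)-\gamma\big).
\end{equation}

\subsection{The Information Collection Problem}

A \emph{one-round scheme with $k$ numbers} has three steps.
\begin{enumerate}
\item[a.] At DA, each RPP $i$ sends $M_i(F_i)\in\mathbb R^k$, where the $M_i$ are fixed deterministic maps.
\item[b.] At DA, the aggregator chooses a commitment $c$ from the messages, possibly at random.
\item[c.] At RT, it pays $\mc P_i=p^fx_i-t_i$ to RPP $i$. The cost share $t_i$ may depend on all messages and outputs.
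\end{enumerate}

One real number can encode an entire distribution, so counting numbers requires some continuity. We call the reports \emph{continuous} if $M_i(\sum_jw_jF^j)$ is continuous in the mixture weights $w$ whenever $F^1,\dots,F^n$ all have the same interval as their support. Moments, quantiles and expectiles have this property. No continuity is required in Steps b and c.

\section{Design Goals}\label{sec:goals}

Fix $\epsilon\in(0,1]$. We seek the following properties with $k$ as small as possible.
\begin{enumerate}
\item \emph{Budget balance}: $\sum_it_i=\ell(x_{\mc N}-c)$ for every realization.
\item \emph{$\epsilon$-efficiency}: the expected imbalance cost of the aggregation is at most $(1+\epsilon)V^{\bF}_{\mc N}$.
\item \emph{$\epsilon$-stability}: for all $\mc T\subseteq\mc N$,
\begin{equation}\label{eq:stable}
\sum_{i\in\mc T}\E\,t_i\le(1+\epsilon)V^{\bF}_{\mc T}.
\end{equation}
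\end{enumerate}
A scheme has one of these properties if it has it at every profile $\bF$. With $\epsilon=0$, they are the corresponding goals of \cite{KZ}. Properties 1) and 3) imply 2). We measure errors against the imbalance cost because no decision affects the remaining revenue $p^fx_{\mc N}$. We first take the reports to be truthful, and then turn to incentives.

\section{Main Results}\label{sec:main}

\subsection{A Sufficient Report}

Let $X$ have distribution $F$ and let $0<\tau<1$. A \emph{$\tau$-quantile} is any $q$ with $F(q-)\le\tau\le F(q)$. The \emph{$\tau$-expectile} \cite{NP} is the unique $e$ with
\begin{equation}
\tau\,\E(X-e)_+=(1-\tau)\,\E(e-X)_+ .
\end{equation}
We use levels that are equally spaced in log-odds. Set
\begin{gather}
\theta\triangleq\sqrt{\frac{\epsilon}{20\kappa}},\quad
\rho\triangleq\frac{\theta^2}{N^2},\quad
J\triangleq\left\lceil\frac{\log(1/(\theta^2\rho))}{\log(1+\theta)}\right\rceil,\\
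\frac{\tau_j}{1-\tau_j}=(1+\theta)^j,\qquad j=-J,\dots,J .\label{eq:levels}
\end{gather}
The proposed report lists a $\tau_j$-quantile $q_j$ and the $\tau_j$-expectile $e_j$ for every $j$. Its length is
\begin{equation}\label{eq:k}
k=4J+2=O\big(\epsilon^{-1/2}\log(N/\epsilon)\big).
\end{equation}
Call profiles $\bF$ and $\bG$ \emph{indistinguishable} if, for each $i$, some report is true for both $F_i$ and $G_i$.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:pd}, the following hold.
\begin{enumerate}
\item[a)] If $\bF$ and $\bG$ are indistinguishable, then
\begin{equation}\label{eq:compare}
L^{\bG}_{\mc T}(c)\ge(1-\epsilon/4)\,L^{\bF}_{\mc T}(c),\qquad\forall\,\mc T,\ \forall\,c .
\end{equation}
\item[b)] There is a one-round scheme using only the proposed reports that is budget balanced, $\epsilon$-efficient and $\epsilon$-stable.
\end{enumerate}
\end{theorem}

\subsection{A Nearly Matching Lower Bound}

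\begin{theorem}\label{thm:lower}
Let the RPPs be independent, $N\ge2$, and $\epsilon\le\epsilon_0\triangleq\gamma(1-\gamma)/7000$.
\begin{enumerate}
\item[a)] Every $\epsilon$-efficient one-round scheme with $k$ continuous numbers, or with $k$ unrestricted bits, per RPP has
\begin{equation}\label{eq:lower}
k=\Omega\left(\frac{\epsilon^{-1/2}\log(N/\epsilon)}{\log(1/\epsilon)}\right).
\end{equation}
\item[b)] Every deterministic $\epsilon$-efficient protocol, with any number of rounds, exchanges $\Omega(\epsilon^{-1/2})$ bits in the worst case as $\epsilon\to0$.
\end{enumerate}
\end{theorem}

Comparing \eqref{eq:k} with \eqref{eq:lower} gives the following.

\begin{corollary}
Consider one-round schemes with continuous reports, for the worst copula satisfying Assumption \ref{as:pd}. For every fixed $\epsilon\le\epsilon_0$, $\epsilon$-efficiency requires $\Theta(\log N)$ numbers per RPP, and so does $\epsilon$-stability with budget balance. No finite number gives exact efficiency, even for two independent RPPs.
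\end{corollary}

\begin{RK}[Why the Size of the Pool Matters]
An event of probability $1/n$ for one RPP is an ordinary event for a pool of $n$ such RPPs. Different pools thus depend on different parts of the tail of a forecast. An RPP that does not know the other forecasts must describe of the order of $\log N$ such parts.
\end{RK}

\subsection{Strategic RPPs}

Now let $\bF$ be drawn from an arbitrary prior, independently of $U$, and let RPP $i$ observe $F_i$. The aggregator need not know the prior. Fix an arbitrarily small stake $\delta>0$. We propose the following mechanism.
\begin{enumerate}
\item[a.] Each RPP $i<N$ submits a report $(q_{ij},e_{ij})_j\in[0,1]^k$.
\item[b.] For $i=1,\dots,N$ in turn, RPP $i$ sees the reports and commitments of RPPs $1,\dots,i-1$ only. It submits one number $c_i$ with $c_1+\dots+c_i\in[0,i]$. The aggregator commits $c=\sum_ic_i$.
\item[c.] With $y_i\triangleq\sum_{j\le i}(x_j-c_j)$ and $y_0=0$, the cost shares are
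\begin{equation}\label{eq:pam}
t_i=\ell(y_i)-\ell(y_{i-1})+S_i-S_{i-1}.
\end{equation}
\end{enumerate}
Here $S_0=S_N=0$, and the other $S_i\in[0,\delta]$ score the reports:
\begin{align}
S_i\triangleq\frac{\delta}{k}\sum_j\Big[&\big|\tau_j-\ind\{x_i\le q_{ij}\}\big|\,|x_i-q_{ij}|\nn\\
&+\big|\tau_j-\ind\{x_i\le e_{ij}\}\big|\,(x_i-e_{ij})^2\Big].
\end{align}

\begin{theorem}\label{thm:game}
The PAM \eqref{eq:pam} is budget balanced, and a false report is strictly worse than a true one whatever the other RPPs do. A Bayes--Nash equilibrium exists for every prior. Under Assumption \ref{as:pd}, every equilibrium, pure or mixed, has the following properties, where expectations include the prior.
\begin{enumerate}
\item[a)] $L^{\bF}_{\mc N}(c)\le(1+\epsilon)V^{\bF}_{\mc N}$ almost surely.
\item[b)] $\E[t_i\,|\,F_i]\le V^{\bF}_{\{i\}}+\delta$ almost surely, for all $i$.
\item[c)] If $U_1,\dots,U_N$ are independent, then for all $\mc T$,
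\begin{equation}
\sum_{i\in\mc T}\E\,t_i\le\kappa\,\E V^{\bF}_{\mc T}+|\mc T|\delta .
\end{equation}
\item[d)] There are constant fees $f_i$ with $\sum_if_i=0$, depending on the prior and the equilibrium, such that for all $\mc T$,
\begin{equation}
\sum_{i\in\mc T}(\E\,t_i+f_i)\le(1+\epsilon)\,\E V^{\bF}_{\mc T}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{RK}[Scope of the Stability Guarantees]
Parts c) and d) average over the forecasts, so they are weaker than \eqref{eq:stable}. The fees in d) leave all incentives unchanged, but need not preserve b). We do not prove that \eqref{eq:stable} can be met at every profile when the RPPs are strategic.
\end{RK}

Charging marginal contributions is a familiar device, found in \cite{Norde} and in market scoring rules \cite{Hanson}. For independent log-concave densities the underlying coalitional game is convex \cite{Chen}, so its marginal contributions lie in the core. Part c) is an approximate substitute for all independent forecasts, with factor $2$ when $a=b$.

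\section{Analysis and Proofs of the Main Results}\label{sec:ana}

\subsection{Understanding the Proposed Report}

For $X$ with distribution $F$ and mean $\mu$, let
\begin{equation}
A_F(y)\triangleq\E(y-X)_+,\qquad B_F(y)\triangleq\E(X-y)_+ ,
\end{equation}
so that $A_F(y)-B_F(y)=y-\mu$. For $0<u<1$, define the Lorenz function
\begin{align}
\Lambda_F(u)&\triangleq\int_u^1\big(Q_F(v)-\mu\big)\,dv\nn\\
&=\min_y\big[uB_F(y)+(1-u)A_F(y)\big]\ge0.\label{eq:lorenz}
\end{align}
The second line holds because $B_F(y)\ge\int_u^1(Q_F(v)-y)\,dv$, with equality at $y=Q_F(u)$. For bounded nondecreasing $h$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int_0^1h(u)\big(Q_F(u)-\mu\big)\,du=\int_{(0,1)}\Lambda_F\,dh .
\end{equation}
Thus $\Lambda_F$ determines what an RPP's forecast error costs under any imbalance price that is monotone in its output.

\begin{lemma}\label{lem:lorenz}
If one report is true for both $F$ and $G$, then their means agree and
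\begin{equation}
\Lambda_G(u)\le(1+2\theta^2)\Lambda_F(u),\qquad\rho\le u\le1-\rho .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:lorenz}. The expectiles fix the \emph{values} of $B_F$ at points between which it changes by a fraction of order $\theta$. The quantiles fix its \emph{slope} to within a fraction $\theta$. The two errors multiply.

\begin{RK}[Quantile Forecasts Are Not Enough]
The mean and $k$ quantiles at fixed levels give $\epsilon$-efficiency only if $k+1=\Omega(1/\epsilon)$. To see this, let $w=(1-\gamma)/(8k+8)$. Choose intervals $[u_1-w,u_1+w]\subset(\gamma,\frac{1+\gamma}2)$ and $[u_2-w,u_2+w]\subset(\frac{1+\gamma}2,1)$ that contain no level. Let RPP 1 produce $0$, $\frac12$ or $1$, with $F_1(0)=u_1\pm w$ and $F_1(\frac12)=u_2\mp w$. Both signs give the same report. Let RPP 2 independently produce $0$ with probability $\gamma/u_1$, and $1$ otherwise. On $[0,\frac12)$ the distribution function of the total is $\gamma\pm\gamma w/u_1$. By \eqref{eq:slope}, each commitment loses at least $(a+b)\gamma w/4$ under one of the signs, whereas the optimal cost is at most $2(a+b)$.
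\end{RK}

\subsection{Proofs of the Main Results}

Theorem \ref{thm:lower} is proven in Appendix \ref{app:lower}. For Theorem \ref{thm:upper}, we value each RPP's approximation error at the marginal imbalance price that defines the PAM of \cite{KZ}, modified in the extreme tails. The errors are then proportional to cost shares, and so their sum is proportional to the cost of the pool.

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
\emph{Part a).} Fix $\mc T\neq\emptyset$ and $c$. Put $Y_i=Q_{G_i}(U_i)$, $W=X_{\mc T}-c$ and $L=L^{\bF}_{\mc T}(c)$. Define the events
\[
H=\{\max_{i\in\mc T}U_i>1-\rho\},\qquad K=\{\min_{i\in\mc T}U_i<\rho\}.
\]
Let $\sigma=a$ on $H\cup(\{W\ge0\}\setminus K)$, and $\sigma=-b$ elsewhere. Then $\sigma$ is nondecreasing in $U$. By \eqref{eq:ell},
\begin{equation}\label{eq:split}
L^{\bG}_{\mc T}(c)\ge\E[\sigma W]+\sum_{i\in\mc T}\E[\sigma(Y_i-X_i)].
\end{equation}
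We use the following consequence of Assumption \ref{as:pd}:
\begin{equation}\label{eq:cov}
\operatorname{Cov}\big(g(U),f(U_i)\big)\ge0
\end{equation}
for all bounded nondecreasing $g$ and $f$.

\emph{The first term of \eqref{eq:split}.} From the definition of $\sigma$,
\[
\ell(W)-\sigma W\le(a+b)(W_-\ind_H+W_+\ind_K).
\]
By \eqref{eq:cov}, $\E[W_-\ind\{U_i>1-\rho\}]\le\rho\,\E W_-$ and $\E[W_+\ind\{U_i<\rho\}]\le\rho\,\E W_+$. A union bound and \eqref{eq:ell} give
\begin{equation}\label{eq:first}
\E[\sigma W]\ge L-(a+b)N\rho\,\E|W|\ge(1-\kappa N\rho)L .
\end{equation}

\emph{The sum in \eqref{eq:split}.} For $i\in\mc T$, the function $h_i(u)=\E[\sigma\,|\,U_i=u]$ is nondecreasing. It equals $a$ for $u>1-\rho$, and $-b+(a+b)\Prob(H\,|\,U_i=u)$ for $u<\rho$. This conditional probability is also nondecreasing in $u$. For $u<\rho$ it is therefore at most $\Prob(H)/(1-\rho)\le2N\rho$. So $dh_i$ has no mass on $(1-\rho,1)$ and mass at most $2(a+b)N\rho$ on $(0,\rho)$.

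Lemma \ref{lem:lorenz}, with $F$ and $G$ exchanged, gives $\Lambda_{G_i}\ge(1-2\theta^2)\Lambda_{F_i}$ on $[\rho,1-\rho]$. The means agree, so \eqref{eq:fubini} yields
\begin{align}
&\E[\sigma(Y_i-X_i)]=\int(\Lambda_{G_i}-\Lambda_{F_i})\,dh_i\nn\\
&\quad\ge-2\theta^2\!\int\Lambda_{F_i}\,dh_i-2(a+b)N\rho\,\sup_u\Lambda_{F_i}(u).\label{eq:each}
\end{align}

Both error terms are bounded by the cost of committing the mean,
\[
C\triangleq L^{\bF}_{\mc T}(\mu_{\mc T})=(a+b)\,\E(X_{\mc T}-\mu_{\mc T})_\pm .
\]
Indeed, by \eqref{eq:fubini} and \eqref{eq:ell},
\[
\sum_{i\in\mc T}\int\Lambda_{F_i}\,dh_i=\E[\sigma(X_{\mc T}-\mu_{\mc T})]\le C .
\]
Taking $y=\mu_i$ in \eqref{eq:lorenz} and then using \eqref{eq:cov},
\begin{align*}
\Lambda_{F_i}(u)&\le\E(X_i-\mu_i)_+\\
&\le\E[(X_{\mc T}-\mu_{\mc T})\ind\{X_i>\mu_i\}]\le C/(a+b).
\end{align*}
Moreover $C\le\kappa L$, because $L\ge a\,\E(X_{\mc T}-\mu_{\mc T})_+$ if $c\le\mu_{\mc T}$, and $L\ge b\,\E(X_{\mc T}-\mu_{\mc T})_-$ otherwise. Combining these bounds with \eqref{eq:split}, \eqref{eq:first} and \eqref{eq:each},
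\[
L^{\bG}_{\mc T}(c)\ge\big(1-\kappa(N\rho+2\theta^2+2N^2\rho)\big)L\ge(1-5\kappa\theta^2)L .
\]
This is \eqref{eq:compare}.

\emph{Part b).} The aggregator picks any profile $\bG$ for which the reports are true, and commits a minimizer $c$ of $L^{\bG}_{\mc N}$. It then computes the core allocation of \cite{Zhao15} for $\bG$, as follows. Let $\sigma^\star=a$ if $Y_{\mc N}>c$ and $\sigma^\star=-b$ if $Y_{\mc N}<c$. On ties, give $\sigma^\star$ a value in $[-b,a]$ that makes $\E\sigma^\star=0$, which is possible as $c$ is a $\gamma$-quantile. With $\xi_i=\E[\sigma^\star Y_i]$, \eqref{eq:ell} gives
\begin{equation}\label{eq:core}
\sum_{i\in\mc T}\xi_i\le V^{\bG}_{\mc T}\quad\forall\,\mc T,\qquad\sum_{i\in\mc N}\xi_i=V^{\bG}_{\mc N}.
\end{equation}
Set $t_i=(\xi_i/V^{\bG}_{\mc N})\,\ell(x_{\mc N}-c)$, which is budget balanced. Applying \eqref{eq:compare} in both directions,
\[
\sum_{i\in\mc T}\E\,t_i\le V^{\bG}_{\mc T}\,\frac{L^{\bF}_{\mc N}(c)}{L^{\bG}_{\mc N}(c)}
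\le\frac{V^{\bF}_{\mc T}}{(1-\epsilon/4)^2}\le(1+\epsilon)V^{\bF}_{\mc T}.
\]
If $V^{\bG}_{\mc N}=0$, then $L^{\bF}_{\mc N}(c)=0$ and equal shares suffice. Taking $\mc T=\mc N$ gives $\epsilon$-efficiency.
\end{IEEEproof}

For Theorem \ref{thm:game} we need to bound a sum of marginal costs when each is evaluated at its own worst commitment. The following lemma is proven in Appendix \ref{app:fourier}.

\begin{lemma}\label{lem:fourier}
Let $Z_1,\dots,Z_n$ be independent and bounded, with mean zero. Let $W_i=Z_1+\dots+Z_i$ and $W_0=0$. Then
\[
\sum_{i=1}^n\sup_y\big(\E|W_i-y|-\E|W_{i-1}-y|\big)\le2\min_y\E|W_n-y| .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:game}]
The shares \eqref{eq:pam} telescope, which gives budget balance. The actions of RPP $i$ are seen only by later RPPs, whose actions do not enter $t_i$. RPP $i$ therefore solves two separate problems: its report minimizes $\E[S_i\,|\,F_i]$, and $c_i$ minimizes the conditional expectation of $\ell(y_i)$. Each term of $\E[S_i\,|\,F_i]$ is convex in one reported number. Its minimizers are exactly the $\tau_j$-quantiles, or the $\tau_j$-expectile \cite{NP}. Hence a false report is strictly worse than a true one.

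An equilibrium is obtained by defining the strategies in the order $i=1,\dots,N$. RPP $i$ reports truthfully, and makes $c_1+\dots+c_i$ the smallest $\gamma$-quantile of $X_1+\dots+X_i$ given its information. Now fix any equilibrium.

\emph{a) Efficiency.} The reports are true almost surely. So the posterior of RPP $N$ is almost surely concentrated on profiles $\bG$ that have $G_N=F_N$ and make all reports true. These are indistinguishable from $\bF$. Since $U$ is independent of the forecasts and actions, RPP $N$ chooses $c\in[0,N]$ to minimize the posterior mean $\bar L$ of $L^{\bG}_{\mc N}$. By \eqref{eq:compare},
\[
(1-\epsilon/4)L^{\bF}_{\mc N}\le\bar L\le(1-\epsilon/4)^{-1}L^{\bF}_{\mc N}.
\]
As $L^{\bF}_{\mc N}$ has a minimizer in $[0,N]$, the claim follows.

\emph{b) Individual rationality.} RPP $i$ can always submit the $c_i\in[0,1]$ that would be optimal on its own. By subadditivity, this gives $t_i\le\ell(x_i-c_i)+\delta$ for every realization. Its equilibrium action does at least as well given $F_i$.

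\emph{c) Stability for independent RPPs.} Put $Z_j=X_j-\mu_j$, and let $i\in\mc T$ deviate to $c_i=\mu_i$. Condition on $\bF$, on the earlier commitments, and on the outputs outside $\mc T$. Then $y_{i-1}=W-y$ and $y_i=W+Z_i-y$, where $W=\sum_{j\in\mc T,\,j<i}Z_j$ and $y$ is a constant. Since $\ell(v)=\frac{a+b}2|v|+\frac{a-b}2v$ and $Z_i$ has mean zero, the conditional expected cost of RPP $i$ is at most
\[
\frac{a+b}{2}\sup_y\big(\E|W+Z_i-y|-\E|W-y|\big)+\delta .
\]
This bound depends only on $\bF$, and its average over the prior bounds the equilibrium cost $\E\,t_i$. By Lemma \ref{lem:fourier} and \eqref{eq:ell}, for each $\bF$ the bounds sum over $\mc T$ to at most
\[
(a+b)\min_y\E|X_{\mc T}-y|+|\mc T|\delta\le\kappa V^{\bF}_{\mc T}+|\mc T|\delta .
\]

\emph{d) Stability with fees.} Let $\bar\xi_i$ be the prior mean of the allocation \eqref{eq:core} computed for $\bF$. By a), $\sum_i\E\,t_i=r\,\E V^{\bF}_{\mc N}$ for some $r\in[1,1+\epsilon]$. The fees $f_i=r\bar\xi_i-\E\,t_i$ sum to zero, and \eqref{eq:core} gives the claim.
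\end{IEEEproof}

\section{The Same Reports on a Transmission Network}\label{sec:net}

Transmission constraints and price impact are left aside in \cite{KZ}. For independent RPPs, truthful reports of the same length also serve in that setting. Let $g(x,z)$ be the total cost of a DA decision $z$ followed by optimal RT redispatch for the output vector $x$. Assume that $g(\cdot,z)$ is convex on $\mathbb R^N$ and $\Gamma$-Lipschitz in each coordinate. This covers DC power flow with convex generation costs, when load shedding and spillage are available at every bus at prices of at most $\Gamma$. Write $X^t=\mu+t(X-\mu)$ for the outputs with all forecast errors scaled by $t$.

\begin{theorem}\label{thm:net}
Let the RPPs be independent, and let $Y$ be the output vector of any profile $\bG$ indistinguishable from $\bF$. If $\hat z$ minimizes $\E\,g(Y^{t_1},z)$, where $t_1=1+2\theta^2$, then
\begin{equation}
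\E\,g(X,\hat z)\le\inf_z\E\,g(X^{1+\epsilon},z)+\epsilon\Gamma/N .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $z$, $t>0$ and $t'\ge t_1t$. Let $\sigma$ be the least-norm subgradient of $g(\cdot,z)$ at $X^t$. By convexity, $\sigma_i\in[-\Gamma,\Gamma]$ is nondecreasing in $U_i$ when the other coordinates are fixed. By independence, $h_i(u)=\E[\sigma_i\,|\,U_i=u]$ is nondecreasing. From \eqref{eq:fubini},
\begin{align*}
\E\,g(Y^{t'},z)-\E\,g(X^t,z)&\ge\sum_i\int(t'\Lambda_{G_i}-t\Lambda_{F_i})\,dh_i\\
&\ge-2tN\Gamma\rho .
\end{align*}
The last step holds because the integrand is nonnegative on $[\rho,1-\rho]$ by Lemma \ref{lem:lorenz}, while $\Lambda_{F_i}(u)\le\min(u,1-u)\le\rho$ elsewhere. Apply this at $\hat z$ with $(t,t')=(1,t_1)$. Apply it again at any $z$, with $X$ and $Y$ exchanged and $(t,t')=(t_1,1+\epsilon)$. The optimality of $\hat z$ joins the two inequalities, and the total error is $2(1+t_1)N\Gamma\rho\le\epsilon\Gamma/N$.
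\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

With private forecasts and a known positively dependent copula, $O(\epsilon^{-1/2}\log(N/\epsilon))$ quantiles and expectiles per RPP suffice for efficiency and stability to within $1+\epsilon$. For small $\epsilon$, one round of deterministic, continuous reports cannot improve on this by more than a factor $O(\log(1/\epsilon))$. A budget balanced mechanism elicits these reports and keeps the efficiency guarantee at every equilibrium. The bounds are worst case, and their constants have not been optimized. This paper does not close the logarithmic gap, and it obtains stability among strategic RPPs only ex ante.

\begin{thebibliography}{99}
\bibitem{Baeyens} E. Baeyens, E. Y. Bitar, P. P. Khargonekar, and K. Poolla, ``Coalitional aggregation of wind power,'' \emph{IEEE Trans. Power Syst.}, vol. 28, 2013.
\bibitem{Zhao15} Y. Zhao, J. Qin, R. Rajagopal, A. Goldsmith, and H. V. Poor, ``Wind aggregation via risky power markets,'' \emph{IEEE Trans. Power Syst.}, vol. 30, 2015.
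\bibitem{KZ} H. Khazaei and Y. Zhao, ``Indirect mechanism design for efficient and stable renewable energy aggregation,'' arXiv:1810.02930, 2018.
\bibitem{Nayyar} A. Nayyar, K. Poolla, and P. Varaiya, ``A statistically robust payment sharing mechanism for an aggregate of renewable energy producers,'' in \emph{Proc. European Control Conf.}, 2013.
\bibitem{TangJain} W. Tang and R. Jain, ``Market mechanisms for buying random wind,'' \emph{IEEE Trans. Sustain. Energy}, vol. 6, 2015.
\bibitem{Singhal} S. Singhal, L. Mitridati, and L. Romao, ``Truthful production uncertainty in electricity markets: A two-stage mechanism,'' arXiv:2604.02455, 2026.
\bibitem{Norde} H. Norde, U. \"Ozen, and M. Slikker, ``Setting the right incentives for global planning and operations,'' \emph{Eur. J. Oper. Res.}, vol. 253, 2016.
\bibitem{Hubner} T. H\"ubner, ``On the design of stochastic electricity auctions,'' arXiv:2604.13603, 2026.
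\bibitem{MountReiter} K. Mount and S. Reiter, ``The informational size of message spaces,'' \emph{J. Econ. Theory}, vol. 8, 1974.
\bibitem{NisanSegal} N. Nisan and I. Segal, ``The communication requirements of efficient allocations and supporting prices,'' \emph{J. Econ. Theory}, vol. 129, 2006.
\bibitem{Dudley} R. M. Dudley, ``Metric entropy of some classes of sets with differentiable boundaries,'' \emph{J. Approx. Theory}, vol. 10, 1974.
\bibitem{GOR} P. Gopalan, P. Okoroafor, P. Raghavendra, A. Shetty, and M. Singhal, ``Omnipredictors for regression and the approximate rank of convex functions,'' in \emph{Proc. COLT}, 2024.
\bibitem{GMRSW} P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson, ``The communication complexity of distributed estimation,'' arXiv:2511.21015, 2025.
\bibitem{MS} A. M\"uller and M. Scarsini, ``Stochastic comparison of random vectors with a common copula,'' \emph{Math. Oper. Res.}, vol. 26, 2001.
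\bibitem{BKM} F. Bellini, B. Klar, and A. M\"uller, ``Expectiles, Omega ratios and stochastic ordering,'' \emph{Methodol. Comput. Appl. Probab.}, vol. 20, 2018.
\bibitem{Pinson} P. Pinson, H. Madsen, H. A. Nielsen, G. Papaefthymiou, and B. Kl\"ockl, ``From probabilistic forecasts to statistical scenarios of short-term wind power production,'' \emph{Wind Energy}, vol. 12, 2009.
\bibitem{BY} Y. Benjamini and D. Yekutieli, ``The control of the false discovery rate in multiple testing under dependency,'' \emph{Ann. Statist.}, vol. 29, 2001.
\bibitem{NP} W. K. Newey and J. L. Powell, ``Asymmetric least squares estimation and testing,'' \emph{Econometrica}, vol. 55, 1987.
\bibitem{Hanson} R. Hanson, ``Combinatorial information market design,'' \emph{Inf. Syst. Front.}, vol. 5, 2003.
\bibitem{Chen} X. Chen, X. Gao, Z. Hu, and Q. Wang, ``Population monotonicity in newsvendor games,'' \emph{Manage. Sci.}, vol. 65, 2019.
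\bibitem{KN} E. Kushilevitz and N. Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:lorenz}}\label{app:lorenz}

Write $A=A_F$ and $B=B_F$. Both means equal $e_0$, so we may define
\[
\Delta\triangleq A_G-A=B_G-B,\qquad \Delta'=G-F\ \text{ a.e.}
\]
By \eqref{eq:levels}, $A(e_j)=(1+\theta)^jB(e_j)$. Also $A(e_j)-B(e_j)=e_j-e_0$. For $j\ne0$ these two equations determine $A(e_j)$ and $B(e_j)$, and so
\begin{equation}\label{eq:zeros}
\Delta(e_j)=0,\qquad j\ne0 .
\end{equation}
If $F$ is a point mass, this forces $G=F$. Otherwise all $A(e_j)$ and $B(e_j)$ are positive, and $e_j$ increases with $j$.

Let $\omega=(1+\theta)^{-J}\le\theta^2\rho$. If $y$ is not a reported quantile, no level lies strictly between $F(y)$ and $G(y)$. The levels satisfy $\tau_{j+1}-\tau_j\le\theta\min(\tau_j,1-\tau_{j+1})$ and $\tau_{-J}=1-\tau_J\le\omega$. Hence, almost everywhere,
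\begin{equation}\label{eq:cdf}
|G-F|\le\theta\min(F,1-F)+\omega .
\end{equation}
We claim that for all $y$,
\begin{equation}\label{eq:delta}
|\Delta(y)|\le\theta^2\min\big(A(y),B(y)\big)+\omega\big(A(y)+B(y)\big).
\end{equation}

First let $y\in[e_j,e_{j+1}]$, and let $e$ be an endpoint of this interval with nonzero index. Across the interval $A$ increases, $B$ decreases, and $A/B$ grows by the factor $1+\theta$. Therefore
\[
|A(y)-A(e)|\le\theta A(y),\qquad|B(y)-B(e)|\le\theta B(y),
\]
and $|y-e|\le\theta(A(y)+B(y))$. Integrate \eqref{eq:cdf} between $e$ and $y$, using \eqref{eq:zeros}, $A'=F$ and $B'=F-1$. This gives \eqref{eq:delta}.

If $y>e_J$, then $B(y)$ and $B_G(y)$ both lie between $0$ and $B(e_J)=\omega A(e_J)\le\omega A(y)$. If $y<e_{-J}$, then $A(y)$ and $A_G(y)$ both lie between $0$ and $A(e_{-J})\le\omega B(y)$. So \eqref{eq:delta} holds everywhere.

Finally, let $u\in[\rho,1-\rho]$, and let $y$ attain the minimum in \eqref{eq:lorenz} for $F$. Then $\min(A(y),B(y))$ and $\rho(A(y)+B(y))$ are both at most $\Lambda_F(u)$. Using the same $y$ for $G$,
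\[
\Lambda_G(u)\le\Lambda_F(u)+\Delta(y)\le(1+2\theta^2)\Lambda_F(u).
\]

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Relative losses do not change when the outputs are shifted, or scaled by a common factor. We describe the forecasts in convenient units, with the understanding that they are then mapped into $[0,1]$.

\subsection{One-Round Schemes}

Set $\lambda=(1-\gamma)/4$ and
\begin{gather*}
m=\left\lfloor\sqrt{\frac{\gamma(1-\gamma)}{7000\,\epsilon}}\right\rfloor\ge1,\qquad
D=\left\lceil\frac{10^4m^3}{\gamma}\right\rceil,\\
R=1+\left\lfloor\frac{\log(N-1)}{2\log(2D)}\right\rfloor .
\end{gather*}
We prove $k\ge Rm$. As $\log(2D)=O(\log(1/\epsilon))$, this implies \eqref{eq:lower}. Suppose instead that $k<Rm$.

\emph{Step 1: A family of forecasts.} For each scale $r=0,\dots,R-1$, let
\[
s_r=D^r,\quad n_r=(2D)^r,\quad p_r=\frac{\lambda}{n_r},\quad d_r=\frac{s_r}{2m}.
\]
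Define $F_v$ for $v\in[-1,1]^{R\times m}$ as follows. For each $r$ and each $j=0,\dots,m-1$, place the masses
\[
\frac{p_r}{m}\left(\frac{1-v_{rj}}4,\ \frac{1+v_{rj}}2,\ \frac{1-v_{rj}}4\right)
\]
at $s_r+2jd_r$, $s_r+(2j+1)d_r$ and $s_r+(2j+2)d_r$. Place the remaining mass at $0$. Scale $r$ lies in $[s_r,2s_r]$. Its total mass $p_r$ and its first moment do not depend on $v$.

\emph{Step 2: Two profiles with the same messages.} Assume for now that $M_i(F_v)$ is continuous in $v$. The boundary of the cube is a sphere of dimension $Rm-1\ge k$. By the Borsuk--Ulam theorem, two antipodal points of it give the same message. Thus each RPP $i<N$ has vectors $v^{i,+}$ and $v^{i,-}$ that give the same message, and equal $+1$ and $-1$ respectively in some coordinate. For $k$-bit messages the same follows from the pigeonhole principle on the $2^{Rm}$ vertices.

Some coordinate $(r,j)$ serves in this way for at least $n_r$ of these RPPs. This is clear if $R=1$. If $R\ge2$, it follows from $N-1\ge(2D)^{2(R-1)}\ge Rm\,n_{R-1}$. Call exactly $n_r$ such RPPs \emph{active}, and write $n,s,p,d$ for $n_r,s_r,p_r,d_r$.

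In the profile $\bF^\pm$, active RPP $i$ has the forecast $F_{v^{i,\pm}}$. RPP $N$ produces $0$ with a probability $\alpha$ chosen below, and $2s$ otherwise. All other RPPs produce $0$. The two profiles generate identical messages.

\emph{Step 3: The lower scales average out.} Write $X_{\mc N}=X^{\rm lo}+X^{\rm hi}$, where $X^{\rm lo}$ is the sum of the outputs smaller than $s$. The mean $\nu$ of $X^{\rm lo}$ is the same in both profiles, and
\[
\operatorname{Var}X^{\rm lo}\le4\lambda s^2\sum_{t\ge1}(2/D)^t\le16\lambda s^2/D .
\]
With $\beta\triangleq\gamma\lambda/(16m)$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Prob\big(|X^{\rm lo}-\nu|\ge d/3\big)\le576\lambda m^2/D\le\beta .
\end{equation}

\emph{Step 4: The optimal commitments differ.} Let $y=s+2jd$ and $\bar p=\sum_{r'\ge r}p_{r'}\le2p$. The variable $X^{\rm hi}$ takes no value in $(y,y+d)$. It is at most $y$ exactly when RPP $N$ produces $0$ and either no active output reaches $s$, or exactly one does and that one is at most $y$. Under $\bF^\pm$, therefore,
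\[
\Prob(X^{\rm hi}\le y)=\alpha\Big[\Pi\mp(1-\bar p)^{n-1}\frac{\lambda}{4m}\Big],
\]
where
\[
\Pi=(1-\bar p)^n+(1-\bar p)^{n-1}\frac{\lambda(j+1/4)}{m}.
\]
Here $\Pi\le1$, since it is the average of two probabilities. Also $(1-\bar p)^n\ge1-2\lambda=(1+\gamma)/2$. So $\alpha=\gamma/\Pi$ lies in $[\gamma,1]$. With this choice, $\Prob(X^{\rm hi}\le y)$ is at most $\gamma-2\beta$ under $\bF^+$, and at least $\gamma+2\beta$ under $\bF^-$.

Let $I=\nu+y+[d/3,2d/3]$. For $c\in I$, the events $\{X_{\mc N}\le c\}$ and $\{X^{\rm hi}\le y\}$ coincide outside the event in \eqref{eq:cheb}. Hence, on $I$, the distribution function of $X_{\mc N}$ is at most $\gamma-\beta$ under $\bF^+$ and at least $\gamma+\beta$ under $\bF^-$. By \eqref{eq:slope} and convexity, any commitment at or below the midpoint of $I$ loses at least $(a+b)\beta d/6$ under $\bF^+$. Any other commitment loses at least as much under $\bF^-$. The commitment has the same distribution in both profiles, so in one of them the expected loss is at least $(a+b)\beta d/12$.

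On the other hand, $\E X^{\rm hi}\le2\lambda s\sum_{t\ge0}2^{-t}+2s\le3s$ and $\E|X^{\rm lo}-\nu|\le s$. Committing $\nu$ therefore costs at most $4(a+b)s$. The relative loss is at least
\begin{equation}\label{eq:loss}
\frac{\beta d}{48s}=\frac{\gamma(1-\gamma)}{6144\,m^2}>\epsilon ,
\end{equation}
which contradicts $\epsilon$-efficiency.

\emph{Step 5: Continuity.} After scaling into $[0,1]$, replace every $F_v$ by its mixture with the uniform distribution on $[0,1]$, giving the latter weight $\zeta>0$. These forecasts are affine in $v$ and have a common interval as support. Continuous reports are thus continuous in $v$, and Step 2 applies to them. By coupling, the replacement changes $L_{\mc N}(c)$ by at most $(a+b)N\zeta$, uniformly in $c$ and in the choices made above. Since \eqref{eq:loss} is strict, the contradiction persists if $\zeta$ is fixed small enough in advance.

\subsection{Interactive Protocols}

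Let $w=1/\kappa$, and now let $m$ be the largest multiple of $8$ with $\epsilon<w/(288m^2)$. By the Gilbert--Varshamov bound, there is a binary code of length $m/2$ and distance $m/8$ with $2^{\Omega(m)}$ words. Encode each bit as $01$ or $10$. This gives a family $\mc C$ of $2^{\Omega(m)}$ subsets of $\{1,\dots,m\}$, each of size $m/2$, with pairwise intersections of size at most $3m/8$.

Give RPPs 1 and 2 sets $\mc S_1,\mc S_2\in\mc C$, and let the others produce $0$. Let $j_1,j_2$ be independent and uniform on $\{1,\dots,m\}$, and put $X_1=3j_1+\ind\{j_1\notin\mc S_1\}$. Let $X_2$ equal $-3j_2+\ind\{j_2\notin\mc S_2\}$ with probability $w$. Let it equal $-5m$ with probability $\gamma-w(\frac12-\frac1{16m})$, and $5m$ otherwise. These are valid probabilities since $w=\min(\gamma,1-\gamma)$. For $c\in[0,1)$,
\[
\Prob(X_1+X_2\le c)=\gamma+\frac{w}{m^2}\Big(|\mc S_1\cap\mc S_2|-\frac{7m}{16}\Big).
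\]
This equals $\gamma+w/(16m)$ if $\mc S_1=\mc S_2$, and is at most $\gamma-w/(16m)$ otherwise. By \eqref{eq:slope}, a commitment on the wrong side of $\frac12$ loses at least $(a+b)w/(32m)$. The optimal cost is at most $9(a+b)m$. So an $\epsilon$-efficient commitment is below $\frac12$ if and only if $\mc S_1=\mc S_2$. The protocol thus decides equality on $\mc C$, which takes at least $\log_2|\mc C|=\Omega(\epsilon^{-1/2})$ bits \cite{KN}.

\section{Proof of Lemma \ref{lem:fourier}}\label{app:fourier}

Let $\varphi_i$ and $\Phi_i$ be the characteristic functions of $Z_i$ and $W_i$. We use the identity
\[
|x|=\frac1\pi\int_{\mathbb R}\frac{1-\cos tx}{t^2}\,dt .
\]
Let $Z_i'$ be an independent copy of $Z_i$. By Jensen's inequality, $\E|W_i-y|\le\E|W_{i-1}+Z_i-Z_i'-y|$. Hence, for every $y$,
\begin{align*}
&\E|W_i-y|-\E|W_{i-1}-y|\\
&\quad\le\frac1\pi\int_{\mathbb R}\operatorname{Re}\big(e^{-\mathrm{i}ty}\Phi_{i-1}(t)\big)\,\frac{1-|\varphi_i(t)|^2}{t^2}\,dt\\
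&\quad\le\frac2\pi\int_{\mathbb R}\frac{|\Phi_{i-1}(t)|-|\Phi_i(t)|}{t^2}\,dt .
\end{align*}
The last step uses $0\le1-|\varphi_i|^2\le2(1-|\varphi_i|)$ and $\Phi_i=\Phi_{i-1}\varphi_i$. The right side does not depend on $y$, and it telescopes in $i$. Its sum is
\begin{align*}
\frac2\pi\int_{\mathbb R}\frac{1-|\Phi_n(t)|}{t^2}\,dt
&\le\frac2\pi\int_{\mathbb R}\frac{1-\operatorname{Re}\big(e^{-\mathrm{i}ty}\Phi_n(t)\big)}{t^2}\,dt\\
&=2\,\E|W_n-y|
\end{align*}
for every $y$, which proves the lemma.

\end{document}
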